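# The One-Bit Threshold: Boosting Weak Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak generative learner receives a reweighted target and returns a model within a fixed divergence $\eta$ of it. We determine exactly how far such a learner can be boosted when density ratios are available during training, as in the analysis of AdaGAN. For every lower semicontinuous divergence that satisfies data processing, the answer depends on one explicit number $\kappa\in[0,1]$. The optimal total variation error is $0$ if $\kappa>1/2$ and $1-\kappa$ otherwise. For the Kullback-Leibler divergence the transition is at an error of one bit. With smaller error, a signed mixture converges exponentially fast, using an optimal number of calls up to a constant. With larger error, no booster improves the learner's Kullback-Leibler guarantee at all. We also prove that AdaGAN with equal mixture weights reaches the error $1-\kappa$. This is optimal, for every $\kappa$, among methods that only reweight the data or only select among generated samples. The threshold extends to sequence models, where it is one bit per token.

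## 1 Introduction

Suppose we own a routine that trains generators of molecules. Whatever weighted collection we give it, the resulting generator imitates that collection 60% of the time and otherwise emits something arbitrary. Mixing many such generators does not help, since 40% of the output remains junk. We could, however, collect the junk, train a second generator on it, and *subtract* its density from the first. The second generator has junk of its own, which we have now subtracted by mistake, so we train a third and add it back. Each correction is two thirds the size of the previous one, and the process converges.

If the routine is right only half of the time, the corrections stop shrinking. Is this a defect of our scheme or a real barrier? And what happens if, instead of a clean split into signal and junk, we only know that the training loss is at most $\eta$?

For classifiers, the corresponding question was answered by Schapire [2]: error below $1/2$ can be boosted to any accuracy. Tolstikhin et al. [1] sought a generative counterpart. Their AdaGAN algorithm converges if the error of each new component is a fraction of the error of the current mixture. That condition asks for a learner whose error tends to zero. Here we hold the error fixed and find the exact limit of boosting.

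### 1.1 Boosting via Signed Mixtures

Let the learner guarantee $D(Q\,\|\,R)\le\eta$, where $R$ is its target and $Q$ its answer. Everything is decided by what this guarantee says about a coin that always lands heads:
$$
\kappa:=\min\{u\in[0,1]:\ D(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(1))\le\eta\}.\tag{1}
$$
We show that the learner can be boosted to arbitrary accuracy if and only if $\kappa>1/2$. In other words, its guarantee must forbid answering with a fair coin.

| Loss of the learner | $\kappa$ | Boostable exactly when |
|---|---|---|
| Total variation | $1-\eta$ | $\eta<1/2$ |
| $\mathrm{KL}(R\,\Vert\,Q)$ | $e^{-\eta}$ | $\eta<\log 2$ |
| $\int(\sqrt q-\sqrt r)^2$ | $(1-\eta/2)^2$ | $\eta<2-\sqrt2$ |
| Jensen-Shannon, with range $[0,\log4]$ | root of $\kappa\log\kappa-(1+\kappa)\log(1+\kappa)+\log4=\eta$ | $\eta<\frac32\log\frac43$ |
| $\mathrm{KL}(Q\,\Vert\,R)$ | $1$ | $\eta<\infty$ |

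AdaGAN trains each component on the positive part of a residual and discards the negative part. Algorithm 1 trains on both. Here $p$ is the data density, and $\mathrm{Learn}(\nu)$ is the learner's answer to the target proportional to $\nu$.

> **Algorithm 1** (signed boosting). Parameters: $a\in(1/2,1]$, $L\ge1$, $T$.
>
> Put $\gamma=2a-1$, $\ E_t=\big(1-\frac{\gamma}{L+2}\big)^t$, $\ \alpha_t=\frac{E_t}{L+2}$, and $s_0=\mathrm{Learn}(p)$.
>
> For $t=0,\dots,T-1$:
> 1. Learn what is missing: $q_t^+=\mathrm{Learn}\big((p-s_t)_+\big)$.
> 2. Learn what is in excess: $q_t^-=\mathrm{Learn}\big((s_t-p)_+\big)$.
> 3. Update: $s_{t+1}=s_t+\alpha_t(q_t^+-q_t^-)$.
>
> Output the density proportional to $(s_T)_+$.

The algorithm uses three things: the inequality $\kappa>1/2$, training on generated points, and the densities of its components. We prove that each is necessary. If any one is missing, the optimal error is $1-\kappa$, and AdaGAN attains it.

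### 1.2 Related Work

The closest result is that of Zhong et al. [5], who also assume a fixed error, in total variation. They use multiplicative weights to build a mixture whose density is at least $\psi p$. For error $0.1$, their algorithm guarantees $\psi\approx1/30$, and their minimax argument gives $\psi=0.1$. We obtain the optimal value $0.9$, and show that AdaGAN itself achieves it.

Grover and Ermon [6] give conditions under which a boosting round makes progress relative to the current model. Cranko and Nock [7] prove rates for multiplicative updates under a weak learning assumption on *discriminators*, which become part of the final model. Dennis et al. [8] distill a teacher into an ensemble, under a condition on the students' correlation with positive and negative residuals. These works do not determine which fixed errors of a generator can be boosted.

For classification, Bressan et al. [9] characterize the boostable guarantees on false positives and false negatives. Classical boosting with advantage $\gamma$ takes order $\gamma^{-2}\log(1/\varepsilon)$ rounds [3]. For generative models we find the order $\gamma^{-1}\log(1/\varepsilon)$.

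Several of our tools are classical. Signed mixtures and their simulation by rejection are well known [11, 12]. Repeated approximation of a residual is the iteration behind the open mapping theorem, and subtracting noise with signed weights is used in quantum error mitigation [13]. Describing a generator through binary tests follows [14, 15].

Section 2 defines the model and gives the matching upper and lower bounds. Section 3 treats finite samples and sequence models. Longer proofs are in the appendix.

## 2 Minimizing Divergences with a Weak Learner

### 2.1 Preliminaries and notations

The data space $\mathcal X$ is standard Borel, with a reference probability measure $\mu$. Distributions are written in upper case and their densities in lower case. The data distribution is $P$, the final model is $M$, and $\mathrm{TV}(M,P)=\int(p-m)_+$.

**Divergences.** A *divergence* $D$ assigns a value in $[0,\infty]$ to each pair of distributions on a common space. It vanishes on equal pairs and does not increase when one Markov kernel is applied to both arguments. We also require $d(u,v):=D(\mathrm{Ber}(u)\|\mathrm{Ber}(v))$ to be lower semicontinuous on $[0,1]^2$, so the minimum in (1) is attained. This covers all $f$-divergences and all Rényi divergences of positive order.

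**$f$-Divergences.** For convex $f$ with $f(1)=0$, put $f^\circ(0)=\lim_{u\to\infty}f(u)/u$ and $D_f(Q\|R)=\mathbb E_Rf(q/r)+f^\circ(0)\,Q(r=0)$. When $f^\circ(0)<\infty$, the function $g(u)=f(u)+f^\circ(0)(1-u)$ is convex and nonincreasing, with $g(1)=0$ and $g(u)/u\to0$ at infinity. Moreover,
$$
D_f(Q\,\|\,R)=\mathbb E_R\,g(q/r),\qquad d(u,1)=g(u).\tag{2}
$$

**Weak learners.** A *query* is a measurable weight function $w(x,v)\ge0$. Its target is the distribution $R$ with $r(x)\propto w(x,p(x))$. The weight of a point may thus depend on the true density at that point. This is the information that an exact discriminator supplies in [1, 5]. We assume that weights are integrable whenever the functions substituted into them are.

An *$\eta$-weak learner* answers each query with a density $q$ such that $D(Q\|R)\le\eta$. Subject to this, it may be adversarial. If the weight has integral zero, any answer is allowed.

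**Boosters.** A *strategy* makes boundedly many queries, each an arbitrary function of the earlier answers, and then outputs an arbitrary density. A *booster* is a finite family of strategies, together with a rule for choosing one of them. The rule may depend on $P$ and on the learner in any way.

This definition accounts for all side information of bounded size. An algorithm that reads at most $B$ bits, such as rounded samples, density values, normalizing constants, parameters of trained discriminators or coin tosses, is a family of $2^B$ strategies. What it cannot do is consult the exact function $p$ after training.

Two subclasses are of interest.

- A booster is *data-only* if its queries satisfy $w(x,0)=0$, so that every target is a reweighting of $P$.
- A booster is a *selector* if it uses its generators only as samplers. Each strategy then consists of fixed weight functions $w_t(x,p(x),q_1(x),\dots,q_{t-1}(x))$ and a fixed sampling rule. The rule draws independent points $x_i\sim Q_{t(i)}$, $i\le N$, and returns $x_i$ with probability $\pi_i(x_1,\dots,x_N)$, where $\sum_i\pi_i=1$.

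Selectors include mixtures, best-of-$N$ sampling, and rejection with a trained discriminator [16] and a bounded number of proposals. They are the natural class for GANs.

The *optimal error* of a class of boosters is the infimum of all $\varepsilon$ such that, on every space, some booster in the class guarantees $\mathrm{TV}(M,P)\le\varepsilon$ for all $P$ and all $\eta$-weak learners.

### 2.2 Optimal Error

The next lemma explains why only $\kappa$ matters. For $L\ge1$, call an answer *$(a,L)$-precise* if $\int\min(q,Lr)\ge a$. When $L$ is large, such an answer may miss almost all modes of its target.

**Lemma 1.** *(i) If $q\ge\kappa r$, then $D(Q\|R)\le\eta$.*

*(ii) For every $a<\kappa$ there is $L=L(D,\eta,a)\ge1$ such that $D(Q\|R)\le\eta$ implies $Q(q\le Lr)\ge a$. In particular, $Q$ is $(a,L)$-precise.*

*Proof.* For (i), write $Q=\kappa R+(1-\kappa)Q'$. The kernel sending heads to $R$ and tails to $Q'$ maps $(\mathrm{Ber}(\kappa),\mathrm{Ber}(1))$ to $(Q,R)$.

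For (ii), the set $\{q\le Lr\}$ has $R$-probability at least $1-1/L$. If the claim failed for every $L$, data processing would give $u_L<a$ and $v_L\to1$ with $d(u_L,v_L)\le\eta$. A limit point satisfies $d(u,1)\le\eta$ with $u\le a<\kappa$, contradicting (1). ∎

**Theorem 1.** *For every divergence $D$ and every $\eta\ge0$, the optimal error of boosting is*
$$
\begin{cases}0&\text{if }\kappa>1/2,\\ 1-\kappa&\text{if }\kappa\le1/2.\end{cases}
$$
*For data-only boosters, and for selectors, it equals $1-\kappa$ for every $\kappa$. AdaGAN with mixture weights $\beta_t=1/t$ attains $1-\kappa$ in the limit, without knowing $D$ or $\eta$.*

*Proof.* The upper bounds follow from Lemma 1(ii) and Theorems 3 and 4 below. The lower bounds follow from Lemma 1(i) and Theorem 5. If $\kappa=0$, apply Theorem 5 with arbitrarily small positive values in its place. If $\kappa=1$, no lower bound is needed. ∎

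For $f$-divergences we can also measure the result in the learner's own loss and count the calls.

**Theorem 2.** *Let $D=D_f$, and suppose $\tau:=f(1/2)+f^\circ(0)/2$ is positive and finite. Let $0<\varepsilon\le1/4$.*

*(a) If $\eta<\tau$, then $\kappa>1/2$, and a booster achieves both $D_f(M\|P)\le\varepsilon$ and $\mathrm{TV}(M,P)\le\varepsilon$ with at most*
$$
C_f\,\frac{\log(1/\varepsilon)}{2\kappa-1}
$$
*calls, where $C_f$ depends only on $f$. If also $\kappa\le3/4$, every booster on $[0,1]$ that guarantees $\mathrm{TV}(M,P)\le\varepsilon$ needs at least $\frac{\log(1/(2\varepsilon))}{4(2\kappa-1)}$ calls.*

*(b) If $\tau\le\eta<f(0)+f^\circ(0)$, then for every booster on $[0,1]$ there are $P$ and an $\eta$-weak learner for which $D_f(M\|P)\ge\eta$.*

*Proof.* See Appendix A.3. ∎

**Remark 1.** A single call already gives $D_f(M\|P)\le\eta$. So either the loss can be driven to zero exponentially fast, or its guarantee cannot be improved at all.

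### 2.3 Convergence Analysis for Additive Mixtures

AdaGAN's target is proportional to $(\lambda^*p-(1-\beta_t)m_{t-1})_+$, where $m_{t-1}$ is the current mixture and $\lambda^*$ is a normalizing constant [1, Theorem 1]. For $\beta_t=1/t$ we have $m_t=\frac1t\sum_{i\le t}q_i$, and the target becomes
$$
r_t\propto p\,w_t,\qquad w_t=(\theta_t-h_{t-1})_+,\qquad h_t=\sum_{i\le t}\frac{q_i}{p},\tag{3}
$$
where the level $\theta_t=t\lambda^*$ solves $\mathbb E_Pw_t=1$.

These levels are nondecreasing because $h_t$ is. They satisfy $\theta_t\le t$ because $\mathbb E_Ph_{t-1}\le t-1$. If each level is rounded up to an integer, both properties persist and $1\le\mathbb E_Pw_t\le2$. The rounded algorithm needs finitely many bits, so it is a data-only selector. The following bound covers both versions.

**Theorem 3.** *Suppose the levels in (3) are nondecreasing, $1\le\mathbb E_Pw_t\le2$, and all answers are $(a,L)$-precise. Then*
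$$
\int(ap-m_T)_+\le\delta_T:=\frac{5L+4L^2\log(T+1)}{T}.
$$
*Hence $M_T(S)\ge aP(S)-\delta_T$ for every set $S$, and $\mathrm{TV}(M_T,P)\le1-a+\delta_T$.*

*Proof.* See Appendix A.1. ∎

**Remark 2.** The parameter $L$ measures mode collapse, and it affects only the speed of convergence. For total variation we may take $(a,L)=(\kappa,1)$. For $\mathrm{KL}(R\|Q)$, the inequality $\log y\le y-1$ gives $\min(u,L)+e^{-L}u\ge\kappa(1+\log(u/\kappa))$. Integrating at $u=q/r$ against $R$ shows that we may take $a=\kappa-e^{-L}$. With $L=\log T$, we get $M_T(S)\ge e^{-\eta}P(S)-O(\log^3T/T)$ for all $S$.

**Remark 3.** If $a$ and $L$ are known, the same coverage can be reached exponentially fast. Start from $s_0=0$ and add $\mathrm{Learn}((p-s_t)_+)$ with weight $(1-a/L)^t/L$. Inductively this weight is at least $e_t/L$, where $e_t=\int(p-s_t)_+$, so $e_{t+1}\le(1-a/L)e_t$. The weights sum to at most $1/a$. The normalized mixture therefore satisfies $M(S)\ge aP(S)-(1-a/L)^T$.

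### 2.4 Weak to Strong Learnability

A precise answer $q$ to the target $\nu$ satisfies
$$
\int\min(\alpha q,\nu)\ge a\alpha\qquad\text{whenever }\int\nu\ge L\alpha.\tag{4}
$$
This is all that Algorithm 1 needs.

**Theorem 4.** *If $q_t^+$ and $q_t^-$ satisfy (4) with $\alpha=\alpha_t$ in every round, then Algorithm 1 achieves*
$$
\mathrm{TV}(M,P)\le\Big(1-\frac{\gamma}{L+2}\Big)^T.
$$
*An exact sample from $M$ takes at most $1+1/\gamma$ draws from the components in expectation.*

*Proof.* Every $s_t$ has integral one, so $\nu^+=(p-s_t)_+$ and $\nu^-=(s_t-p)_+$ have the same mass $e_t$. We have
$$
p-s_{t+1}=(\nu^+-\alpha_tq_t^+)-(\nu^--\alpha_tq_t^-).
$$
The triangle inequality and the identity $|y-z|=y+z-2\min(y,z)$ give
$$
e_{t+1}\le e_t+\alpha_t-\int\min(\alpha_tq_t^+,\nu^+)-\int\min(\alpha_tq_t^-,\nu^-).\tag{5}
$$
We show $e_t\le E_t$ by induction, noting that $E_0=1$ and $E_{t+1}=E_t-\gamma\alpha_t$. If $e_t\ge L\alpha_t$, then (4) and (5) give $e_{t+1}\le e_t-\gamma\alpha_t\le E_{t+1}$. Otherwise $e_{t+1}\le(L+1)\alpha_t\le E_{t+1}$.

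Since $\int(s_T)_+\ge1$, we have $m\le(s_T)_+$. Hence $\mathrm{TV}(M,P)=\int(m-p)_+\le e_T$.

To sample, propose from the mixture proportional to $\bar s=s_0+\sum_t\alpha_tq_t^+$ and accept with probability $(s_T)_+/\bar s$. The expected number of proposals is at most $\int\bar s\le1+1/\gamma$. ∎

As $\kappa$ approaches $1/2$, the constant $L$ from Lemma 1 can diverge. The optimal count in Theorem 2 comes from a second call that removes this loss.

**Lemma 2.** *In the setting of Theorem 2, there is $L_f$ with the following property for all $\eta\in[\tau/2,\tau)$. Given a target $\nu$ and $\alpha>0$, two calls produce a density satisfying (4) with $a=\kappa$ and $L=L_f$.*

*Proof.* See Appendix A.3. ∎

### 2.5 Lower Bounds

The lower bounds hold even for a learner that never misses a mode.

**Theorem 5.** *Let $\mathcal X=[0,1]$ with Lebesgue measure, let $0<\kappa<1$, and fix a booster making at most $T$ calls. In each case below, the conclusion holds for some $P$ and some learner whose answers all satisfy $q\ge\kappa r$.*

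*(a) If $\kappa\le1/2$, or if the booster is data-only, some set $A$ has $P(A)=1$ and $M(A)=\kappa$.*

*(b) If $\kappa>1/2$, then $\mathrm{TV}(M,P)\ge\frac12\big(\frac{1-\kappa}{\kappa}\big)^T$.*

*(c) If the booster is a selector and $\xi>0$ is given, some set $A$ has $P(A)=1$ and $M(A)\le\kappa+\xi$.*

*Proof.* See Appendix A.2. ∎

**Remark 4.** Parts (a) and (b) place no restriction on the form of the output or on computation. In particular, they apply to products of components and to any distilled model.

## 3 Using the Algorithm

Throughout this section $\kappa>1/2$. We fix $a\in(1/2,\kappa)$, take $L$ from Lemma 1, and put $\gamma=2a-1$.

### 3.1 How to work from samples

Let $T$ be the first index with $E_T\le\varepsilon$. Both targets in round $t$ are bounded by $p+s_0+\sum_{i<t}\alpha_i(q_i^++q_i^-)$, which has mass at most $4/\gamma$. Precision is needed only when $e_t\ge L\alpha_t$, and then $e_t\ge\varepsilon/3$. So if $p$ can be evaluated at sampled points, rejection sampling supplies training points for these rounds at an expected cost of at most $12/(\gamma\varepsilon)$ proposals each.

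When the learner itself works from samples, evaluations of $p$ can be avoided altogether, at an exponential computational cost. The argument is sample compression, as in [17].

**Corollary 1.** *Let $\mathcal A$ map $n$ points to a density. Suppose that, on every nonzero target Algorithm 1 can form from $P$ and earlier outputs of $\mathcal A$, its answer to $n$ independent points is $(a,L)$-precise with probability at least $1/2$. Then an estimator using only $\mathcal A$ and $\tilde O\big(nL/(\gamma\varepsilon)^2\big)$ samples from $P$ achieves $\mathrm{TV}(M,P)\le4\varepsilon$ with probability at least $9/10$.*

*Proof.* Consider an ideal run that knows $p$. When precision is needed, it repeats each call on fresh samples until the answer is precise. For all other calls it gives $\mathcal A$ $n$ data points. Its output has error at most $\varepsilon$. By Markov's inequality, with probability at least $19/20$ it uses at most $N=\lceil480n(2T+1)/(\gamma\varepsilon)\rceil$ proposals.

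Draw $N$ data points and $N$ uniform seeds in advance. Realize the $j$-th proposal as either the $j$-th data point or the image of the $j$-th seed under an earlier generator. The output is determined by the $n(2T+1)$ points in the retained training sets, and each point is specified by an index and a source. The output therefore lies in a list of $k\le(N(2T+1))^{n(2T+1)}$ densities, which can be built without knowing $p$.

Yatracos' estimator [18] uses $O(\varepsilon^{-2}\log k)$ fresh samples to select from $k$ densities. With probability $19/20$, its error is at most three times the smallest error plus $\varepsilon$. Apply it to this list, and use $T=O((L/\gamma)\log(1/\varepsilon))$. ∎

### 3.2 How to boost sequence models

One bit of error on an entire long sequence is a demanding assumption. We now show that a guarantee per token is enough.

Let contexts $c$ have distribution $\Pi$, and let $p(\cdot|c)$ be the conditional density of a teacher, available during training. A query consists of a reweighting $\omega$ of $\Pi$ and conditional targets $r(\cdot|c)$. The learner returns only a conditional density $q(\cdot|c)$. Its guarantee is that the two joint laws with context marginal $\omega$ are within divergence $\eta$. For KL, this bounds the $\omega$-average of $\mathrm{KL}(R(\cdot|c)\|Q(\cdot|c))$.

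**Theorem 6.** *For $0<\varepsilon\le1/4$, after*
$$
O\Big(\Big(\frac L\gamma+\frac1{\gamma^2}\log\frac1{\gamma\varepsilon}\Big)\log\frac1\varepsilon\Big)
$$
*calls one obtains a signed combination of the answers, with coefficients independent of $c$, whose normalized positive part satisfies $\mathbb E_\Pi\,\mathrm{TV}(M(\cdot|c),P(\cdot|c))\le2\varepsilon$.*

*Proof.* See Appendix A.4. ∎

**Corollary 2.** *Fix $\eta<\log2$. A next-token learner with average KL error at most $\eta$ on every query can be boosted to total variation error $\varepsilon$ on sequences of length $H$. This takes $O_\eta(\log^2(H/\varepsilon))$ calls, whatever the size of the alphabet.*

*Proof.* Let $\Pi$ be the law of the prefix before a uniformly chosen position of a sequence drawn from $P$. Coupling token by token gives $\mathrm{TV}(M,P)\le H\,\mathbb E_\Pi\mathrm{TV}(M(\cdot|c),P(\cdot|c))$. Apply Theorem 6 with accuracy $\varepsilon/(2H)$. ∎

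The constant $\log2$ is sharp. On a binary alphabet, always predicting a fair coin has KL error at most $\log2$ on every query and reveals nothing about $P$.

## 4 Conclusion

We have determined the optimal error of boosting a generative learner of fixed quality. Reweighting the data repairs missing modes as well as the learner's guarantee allows, and AdaGAN does this optimally. Removing the remaining error requires training on the model's own mistakes and access to its densities, and it is possible exactly when $\kappa>1/2$.

These are worst-case results, with two limitations. The learner's guarantee must hold on residual targets, which may be more complicated than $P$. Also, the lower bounds concern weights that depend on $p$ at the point being weighted. Queries that encode many examples at once can bypass lower bounds in classification [10], and we do not address them here.

## A Proofs

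### A.1 Proof of Theorem 3

All expectations are under $P$. Put $u_t=\min(q_t/p,Lw_t)$. Since $r_t\le pw_t$, precision gives $\mathbb Eu_t\ge a$. We show that this mass forces the final level $\theta:=\theta_T$ to be nearly $aT$.

Let $z_t=\theta-\theta_t$. We have $\theta_1\ge1$ and $2\ge\mathbb Ew_T\ge\theta-(T-1)$, so $0\le z_t\le T$. At a given point, let $t$ be the last round with $w_t>0$; it exists because $w_1>0$. The later $u_i$ vanish there, and $h_{t-1}<\theta_t$. Hence
$$
\sum_{i\le T}u_i\le h_{t-1}+Lw_t\le\theta+Lw_t-z_t.\tag{6}
$$

Group the rounds by the value of $\lfloor\log(1+z_t/L)/\log(1+1/L)\rfloor$, and let $J$ consist of the first round of each group. Since $\log(1+1/L)\ge1/(2L)$, we have $|J|\le1+2L\log(T+1)$.

If $j\le t$ is the first round in the group of $t$, then $L+z_j\le(1+1/L)(L+z_t)$, so $z_j-z_t\le1+z_t/L$. As $h_{t-1}\ge h_{j-1}$,
$$
w_t\le w_j+\theta_t-\theta_j\le w_j+1+z_t/L.
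$$
Substituting into (6) gives, at every point,
$$
\sum_{i\le T}u_i\le\theta+L+L\sum_{j\in J}w_j.
$$
Taking expectations, $aT\le\theta+3L+4L^2\log(T+1)$. Finally,
$$
T\int(ap-m_T)_+=\mathbb E(aT-h_T)_+\le(aT-\theta)_++\mathbb Ew_T\le5L+4L^2\log(T+1).\qquad∎
$$

### A.2 Proof of Theorem 5

We use Lyapunov's convexity theorem [19] in the following form. Given a measurable $U\subseteq[0,1]$, finitely many integrable functions $\varphi$, and finitely many proportions $\lambda_i\ge0$ summing to one, there is a partition of $U$ into sets $V_i$ with $\int_{V_i}\varphi=\lambda_i\int_U\varphi$ for all $i$ and $\varphi$. We call such a partition *fair* for these functions. The constant function is always included among them.

**Parts (a) and (b).** For (a), set $b=\kappa$ and $\lambda=1$. For (b), set $b=1/2$ and $\lambda=(1-\kappa)/\kappa$. In both cases
$$
1+\lambda(1/b-1)=1/\kappa.\tag{7}
$$
We construct a set $A$ of measure $b$ and take $p=\mathbf 1_A/b$. For a query $w$, write
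$$
w^1=w(\cdot,1/b),\qquad w^0=w(\cdot,0),\qquad\bar w=bw^1+(1-b)w^0.
$$
Either $b\le1/2$ or $w^0=0$. In both cases $\bar w/b\ge\max(w^0,w^1)$.

*Construction.* Run all strategies of the booster in parallel. We keep a set $U_t$ on which membership in $A$ is still undecided, starting from $U_0=[0,1]$.

At stage $t$, the earlier answers determine the $t$-th query of every strategy. Split $U_{t-1}$ in proportions $\lambda$, $(1-\lambda)b$ and $(1-\lambda)(1-b)$, fairly for the functions $w^0,w^1$ of all queries so far, including the current ones. The first part is $U_t$, the second is placed in $A$, and the third is placed outside $A$. Answer each current query with the density proportional to
$$
\tilde w(x)=\begin{cases}w(x,p(x)),&x\notin U_t,\\ \bar w(x)/b,&x\in U_t.\end{cases}
$$
This uses only values of $p$ that are already decided. If $\int\tilde w=0$, answer arbitrarily.

After stage $T$, all outputs are determined. Split $U_T$ in proportions $b$ and $1-b$, fairly for all the functions above and for all output densities. Place the first part in $A$ and the second outside it.

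*The answers are valid.* Fix a query from stage $t$, and let $Z=\int w(x,p(x))\,dx$. We may assume $Z>0$. All splits from stage $t$ onward are fair for $w^0$ and $w^1$, so
$$
\int_Uw(x,p(x))\,dx=\int_U\bar w\qquad\text{for }U=U_{t-1}\text{ and }U=U_t.
$$
In particular, $\int_{U_t}\bar w=\lambda\int_{U_{t-1}}\bar w\le\lambda Z$. By (7),
$$
\int\tilde w=Z+(1/b-1)\int_{U_t}\bar w\le Z/\kappa.
$$
Also $\tilde w(x)\ge w(x,p(x))$ everywhere, so $q\ge\kappa r$. On any query that does not occur in the construction, let the learner return its target.

*Every strategy fails.* In case (a), $U_T$ has full measure, so the last split gives $M(A)=\kappa$. In case (b), let $y=M(U_T)$. Then $M(U_T\cap A)=M(U_T\setminus A)=y/2$, whereas $P(U_T\cap A)=\lambda^T$ and $P(U_T\setminus A)=0$. Therefore
$$
\mathrm{TV}(M,P)\ge\max(\lambda^T-y/2,\ y/2)\ge\lambda^T/2.
$$
These conclusions hold for all strategies at once, so the rule that chooses among them is irrelevant.

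**Part (c).** For each strategy, define functions $w_t^j$ and $q_t^j$, $j\in\{0,1\}$, recursively by
$$
w_t^j(x)=w_t\big(x,2j,q_1^j(x),\dots,q_{t-1}^j(x)\big),\qquad Z_t=\tfrac12\int(w_t^0+w_t^1),
$$
$$
q_t^1=\frac{\kappa w_t^1}{Z_t},\qquad q_t^0=\frac{w_t^0+(1-\kappa)w_t^1}{Z_t}.
$$
If $Z_t=0$, put $q_t^1=0$ and $q_t^0=2$. In either case $\bar q_t=(q_t^0+q_t^1)/2$ is a density and $q_t^1/2\le\kappa\bar q_t$.

Bisect each interval $[i/n,(i+1)/n)$ fairly for all these functions. Let $A_n^1$ be the union of the first halves and $A_n^0$ its complement, and take $p=2\cdot\mathbf 1_{A_n^1}$. The learner answers with the function equal to $q_t^j$ on $A_n^j$, which is a density by fairness. By induction, the $t$-th target equals $w_t^j/Z_t$ on $A_n^j$. Hence $q_t\ge\kappa r_t$.

For every integrable $\varphi$ on $[0,1]^N$ and all $j_1,\dots,j_N\in\{0,1\}$,
$$
\int_{A_n^{j_1}\times\dots\times A_n^{j_N}}\varphi\ \longrightarrow\ 2^{-N}\int\varphi\qquad(n\to\infty).
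$$
Indeed, the product set occupies a $2^{-N}$ fraction of each grid cube. This proves the limit for continuous $\varphi$, and continuous functions are dense in $L^1$.

None of the functions $\pi_i$ and $q_t^j$ depends on $n$. Expanding over $j_1,\dots,j_N$, the output $M_n$ of the strategy therefore satisfies
$$
\lim_nM_n(A_n^1)=\sum_i\int\pi_i\,\frac{q^1_{t(i)}(x_i)}2\prod_{k\ne i}\bar q_{t(k)}(x_k)\ \le\ \kappa\int\Big(\sum_i\pi_i\Big)\prod_k\bar q_{t(k)}(x_k)=\kappa.
$$
There are finitely many strategies, so one sufficiently large $n$ works for all of them. ∎

### A.3 Proofs of Lemma 2 and Theorem 2

We have $g(1/2)=\tau>0=g(1)$. By convexity, $g$ is strictly decreasing wherever it is positive. By (2), $\kappa>1/2$ exactly when $\eta<\tau$, and $g(\kappa)=\eta$ whenever $0<\eta<g(0)$.

**Proof of Lemma 2.** Let $L_0$ be the constant of Lemma 1(ii) for error $\tau$ and $a=1/4$. Choose $K\ge32$ such that $g(u)\ge-\tau u/8$ for all $u\ge K/4$. Put $L_f=8KL_0$. These constants depend only on $f$.

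The two calls are
$$
q_1=\mathrm{Learn}(\nu),\qquad q_2=\mathrm{Learn}(q_1\mathbf 1_A),\qquad\text{where }A=\{8K\alpha q_1\le\nu\}.
$$
Let $S=\{q_2>Kq_1\}$. We return $Q_2$ conditioned on the complement of $S$, or $Q_2$ itself if $Q_2(S)=1$.

Suppose $\int\nu\ge L_f\alpha$. Then $A\supseteq\{q_1\le L_0\nu/\int\nu\}$, so $Q_1(A)\ge1/4$. The second target $R$ therefore has $r\le4q_1$. Put
$$
\sigma=Q_2(S),\qquad v=R(S),\qquad y=Q_2(A\setminus S).
$$
On $S$ we have $q_2\ge Kr/4$, so $v\le4\sigma/K\le\sigma/8$.

Take the supporting line $g(u)\ge\eta+\ell(\kappa-u)$, where $-\ell$ is the left derivative of $g$ at $\kappa$. Convexity gives $\ell\ge\eta/(1-\kappa)\ge\tau>\eta$. Using this line outside $S$, and the choice of $K$ on $S$,
$$
\eta\ge\mathbb E_R\,g(q_2/r)\ge(1-v)(\eta+\ell\kappa)-\ell y-\tau\sigma/8.
$$
Rearranging,
$$
y\ge\kappa-2v-\sigma/8\ge\kappa-3\sigma/8.
$$
Since $\kappa>1/2$, this implies both $y\ge\kappa(1-\sigma)$ and $1-\sigma\ge y\ge1/8$. The returned distribution thus has $Q(A)\ge\kappa$ and $q\le8Kq_1$. On $A$ we get $\alpha q\le\nu$, so $\int\min(\alpha q,\nu)\ge\kappa\alpha$. ∎

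**Proof of Theorem 2.** For the upper bound we may assume $\eta\ge\tau/2$, since a better learner is also $(\tau/2)$-weak and this changes only $C_f$. Run Algorithm 1 with $a=\kappa$ and $L=L_f$, obtaining $q_t^\pm$ from Lemma 2. By Theorem 4, $O_f\big(\log(1/\varepsilon)/(2\kappa-1)\big)$ calls give $\mathrm{TV}(M,P)\le\varepsilon$.

One more call controls $D_f$. The set $W=\{m<p/2\}$ has $P(W)\le2\varepsilon$. Let $q=\mathrm{Learn}(p\mathbf 1_W)$ and $m'=(1-2\varepsilon)m+2\varepsilon q$, so that $\mathrm{TV}(M',P)\le3\varepsilon$. We bound $\mathbb E_P\,g(m'/p)$ on $W$ and on its complement.

If $P(W)>0$, then on $W$ the target is $r=p/P(W)$, and $m'/p\ge q/r$. Since $g$ is nonincreasing, $W$ contributes at most $P(W)\eta\le2\varepsilon\tau$.

Outside $W$ we have $m'/p\ge1/4$. For $u\ge1/4$, convexity and monotonicity give $g(u)\le\frac43g(1/4)(1-u)_+$. The complement therefore contributes at most $4g(1/4)\varepsilon$.

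Hence $D_f(M'\|P)\le(2\tau+4g(1/4))\varepsilon$, and rescaling $\varepsilon$ proves the upper bound.

The lower bound in (a) follows from Lemma 1(i) and Theorem 5(b), because $\log\frac\kappa{1-\kappa}\le\frac{2\kappa-1}{1-\kappa}\le4(2\kappa-1)$ for $1/2<\kappa\le3/4$.

In (b) we have $0<\kappa\le1/2$. Data processing for the set $A$ of Theorem 5(a) gives $D_f(M\|P)\ge d(\kappa,1)=\eta$. ∎

### A.4 Proof of Theorem 6

We apply the update of Algorithm 1 in every context, and weight the contexts exponentially as in [4]. Start from the learner's answer to $(\Pi,p)$, and write $e(c)=\int(p(\cdot|c)-s(\cdot|c))_+$ for the current error. Put
$$
k=\lceil\log_2(1/\varepsilon)\rceil,\qquad\delta=\varepsilon/k,\qquad N=2(L+1)+\frac2\gamma\log\frac4{\gamma^2\delta}.
$$
There are $k$ phases. Each starts with a set of *live* contexts on which $e\le E$. Initially all contexts are live and $E=1$.

Within a phase, use the constant step $\alpha=E/N$ and the potential
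$$
\Psi=\mathbb E_\Pi\big[\mathbf 1_{\rm live}\exp(\gamma e/\alpha)\big].
$$
Call a live context *active* if $e(c)\ge L\alpha$. If the active contexts have probability zero, end the phase, since $L\alpha\le E/2$. Otherwise let $\omega$ be proportional to $\mathbf 1_{\rm active}\exp(\gamma e/\alpha)\,\Pi$. Query the two normalized parts $r^\pm(\cdot|c)$ of the residual with context distribution $\omega$, and add $\alpha(q^+-q^-)$ to $s$.

For active $c$, define
$$
y(c)=\int\min(q^+,Lr^+)+\int\min(q^-,Lr^-)-1\in[-1,1],
$$
where all densities are conditional on $c$. Lemma 1, applied to the joint laws, gives $\mathbb E_\omega y\ge\gamma$. Hoeffding's lemma then gives $\mathbb E_\omega\exp(-\gamma y)\le\exp(-\gamma^2/2)$.

By (5), the new error is at most $e-\alpha y$ on active contexts and at most $(L+1)\alpha$ on the other live contexts. Therefore
$$
\Psi_{\rm new}\le\exp(-\gamma^2/2)\,\Psi+\exp(\gamma(L+1)).
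$$
At the start of the phase, $\Psi\le\exp(\gamma N)$. Since $1-\exp(-\gamma^2/2)\ge3\gamma^2/8$, after $\lceil2N/\gamma\rceil$ rounds we have $\Psi\le4\gamma^{-2}\exp(\gamma(L+1))$. By Markov's inequality,
$$
\Pi(\text{live and }e>E/2)\le\Psi\exp(-\gamma N/2)\le\delta.
$$
Remove these contexts from the live set, halve $E$, and begin the next phase.

After $k$ phases, $e\le\varepsilon$ outside a set of contexts of probability at most $\varepsilon$. As in Theorem 4, normalizing the positive part of $s(\cdot|c)$ gives total variation error at most $\min(e(c),1)$. The expected error is thus at most $2\varepsilon$. The number of calls is at most $1+2k\lceil2N/\gamma\rceil$, which is the stated bound. ∎
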